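# First Hitting Times of Non-Reversible Independence Samplers and the Sharp Factor e/2

Claude

*Autonomous unpublished manuscript*

We ask whether the Independence Metropolis Sampler (IMS) can be made to find states faster by changing only its acceptance probabilities, with the proposal and the target held fixed. We show that the formula of Maciuca and Zhu for the mean *first hitting time* does not depend on reversibility: it holds for every acceptance rule that is maximal in Peskun's order. Among these rules we construct a threshold rule that hits every state at least as fast as the IMS on average, and that has the largest possible acceptance rate. It is strictly better than the IMS whenever the importance weights take three or more values. We then prove that the gain is universally limited. No maximal rule reduces the harmonic mean of the mean first hitting times by a factor of $e/2=1.359\ldots$, and no rule at all, even with memory, increases the acceptance rate by that factor. The constant is sharp, and it is the limiting gain for generic product distributions in high dimension.

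Keywords: Acceptance Rate, First Hitting Time, Independence Metropolis Sampler, Non-Reversible Markov Chain, Threshold Accepting.

## 1 Introduction

An independence sampler draws candidates from a fixed proposal $q=(q_1,\dots,q_n)$ and accepts or rejects them so that a target $p=(p_1,\dots,p_n)$ is stationary. The IMS does this with the Metropolis-Hastings rule, but many other rules preserve $p$. This paper determines how much they can improve on it.

The IMS itself is well understood. Liu [11] found its eigenvalues, which are the probabilities $\lambda_i$ of a rejection at the various states. Exact convergence rates, unbounded weights and high dimensions are treated by Wang [18], Deligiannidis et al. [7] and Brown [4]. Bertholom, Douc and Roueff [2] compare its multiple-try variants. Our starting point is the theorem of Maciuca and Zhu [12] that, for the IMS started from $q$, the first hitting time (f.h.t) of state $i$ satisfies

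$$E[\tau(i)]=\frac{1}{p_i(1-\lambda_i)}. \tag{1.1}$$

They also showed that suitable state-dependent proposals give smaller mean f.h.ts. They did not vary the acceptance rule.

Among reversible rules, the Metropolis rule accepts every move with the largest possible probability (Peskun [13]). Choi and Huang [5] give related hitting time comparisons for reversible chains. Without reversibility, Sun, Gomez and Schmidhuber [16] lower asymptotic variances by adding vortices to a kernel, and Suwa and Todo [17] minimize rejections when no proposal constrains the transitions. The closest work is that of Bierkens [3], who builds a non-reversible acceptance rule from a given proposal and a prescribed vorticity. To our knowledge, neither the best rule for an independent proposal nor the size of its advantage has been determined. A small case shows that there is an advantage.

*Example:* Let $p=(4,2,1)/7$ and $q=(1,2,4)/7$. The IMS accepts the moves $1\to2$, $2\to3$, $1\to3$ with probabilities $1/4$, $1/4$, $1/16$, and it always accepts the other moves. Replace these three numbers by $3/8$, $3/8$, $0$. Then $p$ is still stationary, and the mean f.h.ts change from $(7,\,49/8,\,7)$ to $(7,\,49/9,\,7)$.

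Call a rule *maximal* if no other rule preserving $p$ accepts every move at least as often. Our results are as follows.

- In section 3.1 we show that Liu's description of the spectrum characterizes the maximal rules, and that (1.1) holds for all of them.

- In section 3.2 we view the Metropolis rule as tolerating an exponentially distributed increase of a potential. Any "new better than used" tolerance, with the potential adjusted to preserve $p$, hits every state at least as fast on average.

- The main result is in section 3.3. A constant tolerance gives a *threshold rule* that maximizes the acceptance rate and satisfies

  $$E^{*}[\tau(i)]\le E^{IMS}[\tau(i)],\quad\forall i.$$

  On the other hand, every maximal rule satisfies

  $$\sum_i\frac1{E[\tau(i)]}<\frac e2\sum_i\frac1{E^{IMS}[\tau(i)]}.$$

- In section 4 we prove that $e/2$ is sharp. For generic product distributions, $E^{IMS}[\tau(i)]/E^*[\tau(i)]$ tends to $e/2$ for a typical accepted state $i$.

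- In section 5 we extend the bound on the acceptance rate to samplers with arbitrary memory, and explain why maximality is needed in the bound on f.h.ts.

Threshold acceptance was introduced as an optimization heuristic by Dueck and Scheuer [8]. Franz, Hoffmann and Salamon [9] proved it optimal for a class of annealing objectives. In those works no target distribution has to be preserved.

## 2 Acceptance rules and f.h.t for finite spaces

Let $\Omega=\{1,\dots,n\}$ with $n\ge2$, and let $p,q$ be strictly positive. As in [12], put $w_i=q_i/p_i$ and number the states so that $w_1\le\dots\le w_n$. Write

$$F_i=q_1+\dots+q_i,\qquad S_i=p_i+\dots+p_n,\qquad F_0=S_{n+1}=0.$$

Suppose that a proposal $j$ made at state $i$ is accepted with probability $\alpha_{ij}$. A proposal of the current state counts as accepted, so $\alpha_{ii}=1$. The transition kernel is

$$\mathbf K_{ij}=q_j\alpha_{ij}+\lambda_i\delta_{ij},\qquad \lambda_i=\sum_jq_j(1-\alpha_{ij}).$$

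The identity $p\mathbf K=p$ says that the *flow* $f_{ij}=p_iq_j\alpha_{ij}$ is *balanced*, that is, $\sum_jf_{ij}=\sum_jf_{ji}$ for all $i$.

**Definition 2.1** *A* rule *is a matrix $\alpha\in[0,1]^{n\times n}$ with unit diagonal whose flow is balanced. Its* arrival rates *and* acceptance rate *are*

$$r_i=\sum_jf_{ji}=\sum_jf_{ij}=p_i(1-\lambda_i),\qquad a(\alpha)=\sum_ir_i.$$

The two expressions for $r_i$ give $r_i\le\min\{p_i,q_i\}$. Balance also implies

$$\sum_{i,j}f_{ij}(h_i-h_j)=0,\quad\forall h\in\mathbb R^n. \tag{2.1}$$

In particular, the flow into any set equals the flow out of it.

The IMS uses $\alpha_{ij}=\min\{1,w_i/w_j\}$. Its flow is $\min\{p_iq_j,p_jq_i\}$, so

$$r_i^{IMS}=p_iF_i+q_iS_{i+1}. \tag{2.2}$$

Unless stated otherwise the chain starts with $X_1\sim q$, and $\tau(i)=\min\{m\ge1:X_m=i\}$. We use the following form of the hitting time formula, based on Kemeny's generalized fundamental matrix [10]. Distributions are row vectors and $\mathbf 1$ is the column of ones.

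**Proposition 2.1** *If $\mathbf K$ is irreducible with stationary law $p$, then $W=(\mathbf I-\mathbf K+\mathbf 1q)^{-1}$ exists and $E[\tau(i)]=W_{ii}/p_i$.*

*Proof:* Suppose $(\mathbf I-\mathbf K+\mathbf 1q)x=0$. Multiplying by $p$ gives $qx=0$, hence $\mathbf Kx=x$. So $x$ is constant, and therefore zero.

Let $t_j$ be the mean number of transitions needed to reach $i$ from $j$, with $t_i=0$, and let $\mathbf e_i$ be the $i$th unit vector. Then

$$(\mathbf I-\mathbf K)t=\mathbf 1-\mathbf e_i/p_i. \tag{2.3}$$

The coordinates $j\neq i$ follow by conditioning on the first step, and coordinate $i$ is then forced by $p(\mathbf I-\mathbf K)=0$. Since $E[\tau(i)]=1+qt$, the vector $x=E[\tau(i)]\mathbf 1-t$ solves $(\mathbf I-\mathbf K+\mathbf 1q)x=\mathbf e_i/p_i$. Its $i$th coordinate is $E[\tau(i)]$. □

## 3 Hitting time analysis for maximal rules

### 3.1 The eigenstructure of maximal rules

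**Definition 3.1** *A rule $\alpha$ is* maximal *if the only rule $\alpha'\ge\alpha$ (entrywise) is $\alpha$. The* rejection graph *of $\alpha$ has an edge $i\to j$ whenever $\alpha_{ij}<1$.*

By compactness, every rule lies below a maximal one.

**Theorem 3.1** *For a rule $\alpha$, the following are equivalent:*

*a) $\alpha$ is maximal;*

*b) its rejection graph has no directed cycle;*

*c) the eigenvalues of $\mathbf K-\mathbf 1q$, with multiplicity, are $\lambda_1,\dots,\lambda_n$.*

*In this case $\mathbf K$ is ergodic, its eigenvalues are the $\lambda_i$ with one zero replaced by $1$, and*

$$E[\tau(i)]=\frac1{p_i(1-\lambda_i)}=\frac1{r_i},\quad\forall i. \tag{3.1}$$

*Proof:* If the rejection graph has a cycle, adding a small constant flow around it gives a larger rule. Conversely, suppose $\alpha'\ge\alpha$ is a different rule. Then $f'-f$ is a nonzero, nonnegative, balanced flow carried by the rejection graph of $\alpha$. Every vertex that it enters it also leaves, so its support contains a cycle. Thus a) and b) are equivalent.

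The matrix $T=\mathbf I-\mathbf K+\mathbf 1q$ is nonnegative, with

$$T_{ii}=1-\lambda_i,\qquad T_{ij}=q_j(1-\alpha_{ij})\quad(j\ne i).$$

Under b), list the states so that all edges of the rejection graph point forward. Then $T$ is triangular, which gives c). If instead there is a cycle of length $k$, then $\operatorname{tr}T^k>\sum_i(1-\lambda_i)^k$, so c) fails.

Now assume b). The last state of the list rejects nothing, so it has $\lambda=0$ and leads to every state. All states are recurrent because $p>0$ is stationary. Hence $\mathbf K$ is irreducible, and it is aperiodic since $\mathbf K_{ii}\ge q_i$.

The matrices $\mathbf K$ and $\mathbf K-\mathbf 1q$ induce the same map modulo constants, and on constants they act as $1$ and $0$. This gives the spectrum of $\mathbf K$. Finally, triangularity gives $(T^{-1})_{ii}=1/(1-\lambda_i)$, and Proposition 2.1 yields (3.1). □

The Metropolis rule is maximal, because $w$ increases strictly along its rejection edges. It lies above every reversible rule, so all other maximal rules are non-reversible. By (3.1), every maximal rule satisfies

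$$a(\alpha)=\sum_i\frac1{E[\tau(i)]}. \tag{3.2}$$

### 3.2 Rules with a random tolerance

Give each state a potential $h_i$, and accept the move $i\to j$ when $h_j-h_i\le\xi$, where $\xi>0$ is a fresh random tolerance. Thus $\alpha_{ij}=A(h_j-h_i)$ with $A(t)=P(\xi\ge t)$. We assume that $A$ is continuous and $E\xi<\infty$. The IMS is the case of a standard exponential $\xi$ and $h=\ln w$.

**Lemma 3.2** *For every such $A$ there are $h_1\le\dots\le h_n$ for which $\alpha_{ij}=A(h_j-h_i)$ is a maximal rule.*

*Proof:* Assume first that the $w_i$ are distinct. The function $G(t)=\int_t^\infty A(s)\,ds$ is continuously differentiable, and $G(t)\ge\max\{0,-t\}$. Put

$$\Psi(h)=\sum_{i,j}p_iq_jG(h_j-h_i).$$

This function is unchanged by adding a constant to $h$, and it is at least a positive multiple of $\max h-\min h$. So it attains its minimum. The equation $\partial\Psi/\partial h_i=0$ is the balance equation at $i$, which can be written

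$$w_i=\frac{\sum_jq_jA(h_j-h_i)}{\sum_jp_jA(h_i-h_j)}. \tag{3.3}$$

Since $A$ is nonincreasing, (3.3) shows that $h_i\ge h_k$ implies $w_i\ge w_k$. Hence $h$ is increasing.

If there are ties, merge the states of equal ratio, apply the above, and give the merged states a common potential. Equation (3.3) still holds for each original state. In all cases $h$ increases strictly along rejection edges, so the rule is maximal. □

A tolerance is *new better than used* [1] if $A(s+t)\le A(s)A(t)$ for all $s,t\ge0$. It is *new worse than used* if the reverse inequality holds. The exponential law is the boundary case.

**Proposition 3.3** *If the tolerance is new better than used, the rule of Lemma 3.2 satisfies $E[\tau(i)]\le E^{IMS}[\tau(i)]$ for all $i$. If it is new worse than used, all these inequalities are reversed.*

*Proof:* Fix $i$, write $F=F_i$ and $S=S_{i+1}$, and set

$$x=\sum_{j\le i}p_j\alpha_{ji},\qquad y=\sum_{k>i}q_k\alpha_{ik}.$$

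Moves to a lower index are always accepted. Computing $r_i$ as an outflow and as an inflow therefore gives

$$r_i=p_i(F+y)=q_i(S+x).$$

By (2.2),

$$\frac{r_i^{IMS}}{r_i}=\frac F{F+y}+\frac S{S+x}=1-\frac{xy-FS}{(F+y)(S+x)}. \tag{3.4}$$

The flow into $\{1,\dots,i\}$ is $FS$, and it equals the flow out of this set. For $j\le i<k$, the hypothesis with $s=h_i-h_j$ and $t=h_k-h_i$ gives $\alpha_{jk}\le\alpha_{ji}\alpha_{ik}$. Therefore

$$FS=\sum_{j\le i<k}p_jq_k\alpha_{jk}\le xy.$$

By (3.4), $r_i\ge r_i^{IMS}$, and (3.1) gives the claim. In the second case the same argument gives $FS\ge xy$. □

### 3.3 Main Result

The best acceptance rate is obtained when the tolerance is constant.

**Definition 3.2** *A rule is a* threshold rule *if, for some $h_1\le\dots\le h_n$,*

$$\alpha_{ij}=1\ \text{ when } h_j<h_i+1,\qquad \alpha_{ij}=0\ \text{ when } h_j>h_i+1.$$

Such a rule randomizes only when $h_j=h_i+1$. It is maximal by Theorem 3.1. Let $a^*$ be the largest acceptance rate of any rule.

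**Theorem 3.4** *For all $p$ and $q$:*

*i) There is a threshold rule whose mean f.h.ts satisfy $E^*[\tau(i)]\le E^{IMS}[\tau(i)]$ for all $i$.*

*ii) Every threshold rule has acceptance rate $a^*$, and*

$$a^*=\min\ \sum_{l=1}^LS_{k_{l-1}+1}\,F_{k_l},$$

*where the minimum is over all $L$ and all $0=k_0<k_1<\dots<k_L=n$. Moreover, $a^*>a^{IMS}$ if and only if $w$ takes at least three values.*

*iii) $a^*<\frac e2\,a^{IMS}$. Consequently, every maximal rule satisfies*

$$\sum_i\frac1{E[\tau(i)]}\le\sum_i\frac1{E^*[\tau(i)]}<\frac e2\sum_i\frac1{E^{IMS}[\tau(i)]}.$$

*Proof: i)* Let $\xi$ be uniform on $[1,1+\varepsilon]$, with $0<\varepsilon<1$. This tolerance is new better than used. Indeed, if $s\le1$ or $t\le1$ the inequality follows from the monotonicity of $A$, and otherwise $A(s+t)=0$.

Let $h^\varepsilon$ and $\alpha^\varepsilon$ be given by Lemma 3.2, with $h_1^\varepsilon=0$. We have $h^\varepsilon_{i+1}-h^\varepsilon_i\le2$, since otherwise flow would enter $\{1,\dots,i\}$ and none would leave. Hence $(h^\varepsilon,\alpha^\varepsilon)$ converges to some $(h,\alpha^*)$ along a sequence $\varepsilon\to0$. The limit $\alpha^*$ is a threshold rule with potential $h$. The inequalities $r_i\ge r_i^{IMS}$ from Proposition 3.3 pass to the limit, and (3.1) applies.

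*ii)* We use the standard duality between flows and potentials [14]. Define

$$\Phi(h)=\sum_{i,j}p_iq_j\,(1+h_i-h_j)_+ .$$

By (2.1), for every rule and every $h\in\mathbb R^n$,

$$a(\alpha)=\sum_{i,j}p_iq_j\alpha_{ij}(1+h_i-h_j)\le\Phi(h). \tag{3.5}$$

Equality holds for a threshold rule and its potential. So threshold rules attain $a^*$, and $a^*=\min\Phi$.

If $H$ is integer valued, then $(1+H_i-H_j)_+$ counts the integers $l$ with $H_j\le l\le H_i$. Hence

$$\Phi(H)=\sum_{l\in\mathbb Z}p(H\ge l)\,q(H\le l). \tag{3.6}$$

Taking $H_i=l$ for $k_{l-1}<i\le k_l$ shows that $a^*$ is at most the stated minimum.

For the converse, let $h$ be the potential of a threshold rule, and put $H_i=\lfloor h_i+\theta\rfloor$ with $\theta$ uniform on $[0,1]$. Then $H_i-H_j$ has mean $h_i-h_j$ and equals its floor or its ceiling. Since $(1+t)_+$ is affine between consecutive integers, $E\Phi(H)=\Phi(h)=a^*$. So some nondecreasing integer vector $H$ has $\Phi(H)\le a^*$. Keeping in (3.6) only those $l$ that are values of $H$ leaves a sum of the stated form.

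If $w$ takes at most two values, then $r_i^{IMS}=\min\{p_i,q_i\}$ for every $i$, and no rule does better. Suppose instead that $w_1<w_i<w_n$. In the Metropolis flow, subtract a small $\eta>0$ from $f_{1n}$ and add $\eta$ to both $f_{1i}$ and $f_{in}$. This gives a rule with acceptance rate $a^{IMS}+\eta$.

*iii)* We construct a potential $\bar h$ with $\Phi(\bar h)<\frac e2a^{IMS}$. Let $X$ and $Y$ be independent points of $(0,n)$ whose densities on $(i-1,i)$ are $p_i$ and $q_i$ respectively. Put

$$S(t)=P(X>t),\qquad F(t)=P(Y\le t),\qquad \ell(t)=\frac12\ln\frac{F(t)}{S(t)}.$$

The function $\ell$ is an increasing bijection from $(0,n)$ onto $\mathbb R$. It is integrable, since its two singularities are logarithmic. Define

$$\bar h_i=\int_{i-1}^i\ell(t)\,dt,$$

and define $g:\mathbb R\to(0,\infty)$ by $g(\ell(t))=\sqrt{F(t)S(t)}$. Then

$$P(\ell(Y)\le v)=e^{v}g(v),\qquad P(\ell(X)>v)=e^{-v}g(v).$$

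Apply Jensen's inequality conditionally on the unit intervals that contain $X$ and $Y$. It gives

$$\begin{aligned}\Phi(\bar h)&\le E\,(1+\ell(X)-\ell(Y))_+\\&=\int_{\mathbb R}P(\ell(Y)\le v)\,P(\ell(X)>v-1)\,dv=e\int_{\mathbb R}g(v)g(v-1)\,dv.\end{aligned} \tag{3.7}$$

On $(i-1,i)$ we have $SF'-FS'=q_iS+p_iF$. The derivative of this function is zero, and its value at $t=i$ is $r_i^{IMS}$ by (2.2). Therefore

$$\int_{\mathbb R}g(v)^2dv=\int_0^nFS\,\ell'\,dt=\frac12\int_0^n(SF'-FS')\,dt=\frac{a^{IMS}}2. \tag{3.8}$$

A positive square-integrable function is not periodic, so $\int(g(v)-g(v-1))^2dv>0$. That is, $\int g(v)g(v-1)\,dv<\int g^2$. Combining (3.5), (3.7) and (3.8),

$$a^*\le\Phi(\bar h)<\frac e2\,a^{IMS}. \tag{3.9}$$

The statement about f.h.ts follows from (3.2). □

*Remarks:* 1) Let $\nu_i=r_i^{IMS}/a^{IMS}$, the law of an accepted proposal of the IMS in equilibrium. Part iii) says that, for every maximal rule, the speed-up $E^{IMS}[\tau(i)]/E[\tau(i)]$ has $\nu$-average below $e/2$.

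2) The averaging cannot be dropped. Take $p=(1-\varepsilon-\varepsilon^3,\varepsilon^3,\varepsilon)$ with $\varepsilon$ small, and let $q$ be its reversal. The rerouting in the proof of ii) can be continued until $\alpha_{12}=\alpha_{23}=1$. The resulting maximal rule speeds up state 2 by the factor $1/(2\varepsilon+\varepsilon^3)=1/(1-\|p-q\|_{TV})$. This is the whole "global" factor in the upper bound of [12].

3) By Theorem 3.1, each eigenvalue of the kernel in i) is at most the corresponding eigenvalue of the IMS. The second largest one remains $1-w_1$, because $r_1^{IMS}=q_1$ cannot be increased.

### 3.4 Example

Let $p_i=2^{n-i}/(2^n-1)$ and $q_i=2^{i-1}/(2^n-1)$. At state $i$, accept every $j\le i$, reject every $j\ge i+2$, and accept $i+1$ with probability $(1-2^{-i})(1-2^{-(n-i)})$. Then $f_{i,i+1}=F_iS_{i+1}$. The net flow out of each set $\{1,\dots,i\}$ is therefore zero, so the flow is balanced.

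This is a threshold rule with $h_i=i$, and $r_i=p_iF_i+F_iS_{i+1}=F_iS_i$. Hence

$$\frac{E^{IMS}[\tau(i)]}{E^*[\tau(i)]}=\frac{(2^i-1)(2^{n-i+1}-1)}{2^{n-i}(2^i-1)+2^{i-1}(2^{n-i}-1)}.$$

The case $n=3$ is the example of section 1. When $i$ and $n-i$ are both large the ratio approaches $4/3$, which is within two percent of $e/2$.

## 4 IMS vs. the threshold rule in high dimension

Fix positive distributions $p^0,q^0$ on a finite set, and put $w^0=q^0/p^0$. Call the pair *nonlattice* if the differences $\ln w^0_i-\ln w^0_j$ are not all integer multiples of one number. On three or more states, almost every pair is nonlattice. In this section $p$ and $q$ are the $d$-fold products of $p^0$ and $q^0$, with the states again sorted by $w$.

**Theorem 4.1** *Let $(p^0,q^0)$ be nonlattice, and choose any threshold rule for each $d$. As $d\to\infty$:*

*i) $a^*/a^{IMS}\to e/2$;*

*ii) for every $\varepsilon>0$,*

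$$\nu\Big\{i:\ \Big|\frac{E^{IMS}[\tau(i)]}{E^*[\tau(i)]}-\frac e2\Big|>\varepsilon\Big\}\to0.$$

*In particular, the constant in Theorem 3.4 cannot be lowered.*

*Proof:* Put $B=\sum_i\sqrt{p_iq_i}$, $\rho_i=\sqrt{p_iq_i}/B$ and $u_i=\frac12\ln w_i$, so that

$$p_i=B\rho_ie^{-u_i},\qquad q_i=B\rho_ie^{u_i}.$$

Let $U$ be the value of $u$ at a state drawn from $\rho$. It is a sum of $d$ i.i.d. bounded nonlattice variables. Let $\gamma$ be the normal density with the mean and variance of $U$. Then $\sup\gamma=O(d^{-1/2})$ and $\sup|\gamma'|=O(d^{-1})$. Stone's local limit theorem [15], for nonlattice i.i.d. summands of finite variance, states that for each fixed $\delta>0$

$$P(x\le U<x+\delta)=\delta\gamma(x)+o(d^{-1/2})\quad\text{uniformly in }x. \tag{4.1}$$

Splitting $(-\infty,x)$ into intervals of length $\delta$ shows that $E[e^{U-x};U<x]$ lies between $e^{-\delta}\Sigma$ and $\Sigma$, where

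$$\Sigma=\sum_{l\ge0}e^{-l\delta}P\big(x-(l+1)\delta\le U<x-l\delta\big)=\frac{\delta\,\gamma(x)}{1-e^{-\delta}}+o(d^{-1/2}).$$

Here $\delta$ is arbitrary, and by (4.1) the atoms of $U$ are uniformly $o(d^{-1/2})$. The same argument applies to the upper tail. So, uniformly in $x$, and with either strict or weak inequalities,

$$q(u\le x)=Be^{x}\big(\gamma(x)+o(d^{-1/2})\big),\qquad p(u\ge x)=Be^{-x}\big(\gamma(x)+o(d^{-1/2})\big). \tag{4.2}$$

By the central limit theorem, $\Gamma=E\gamma(U)$ is of exact order $d^{-1/2}$. Inserting (4.2) in (2.2) gives, uniformly in $i$,

$$r_i^{IMS}=2B^2\rho_i\big(\gamma(u_i)+o(d^{-1/2})\big),\qquad a^{IMS}\sim2B^2\Gamma. \tag{4.3}$$

*i)* In view of (3.9), it suffices to construct rules with large acceptance rate. We do so by superposing translates of one closed walk.

Fix an integer $k\ge1$. Let $\delta=\ln(1+1/k)$, and let $c_t=e^{(t-1)\delta}$ for integers $t\le k$. Under the weights $c_t$, the variable $k-t$ is geometric with mean $k$. Thus

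$$\sum_{t\le k}t\,c_t=0,\qquad \sum_{t\le k}c_t=k(1+1/k)^k.$$

For $\eta>0$, take $\lfloor c_t/\eta\rfloor$ steps of size $t$ for each $t\le k$. This is a finite collection. By dominated convergence, its total displacement is $o(1/\eta)$ as $\eta\to0$. Deleting $o(1/\eta)$ steps of size $1$ or $-1$ therefore leaves the steps of a closed walk $0=z_0,z_1,\dots,z_N=0$ in $\mathbb Z$. It has at most $c_t/\eta$ steps of size $t$, and $\eta N\to k(1+1/k)^k$ as $\eta\to0$. Fix a small $\eta$ and such a walk.

Let $\Omega_l=\{i:l\delta\le u_i<(l+1)\delta\}$, $m_l=\rho(\Omega_l)$ and $b_l=\min_sm_{l+z_s}^2$. For each $l\in\mathbb Z$, send flow $\eta b_l$ around the walk $(l+z_s)_s$. The sum $\hat f$ of these flows is balanced on $\mathbb Z$. It vanishes on steps larger than $k$, and $\hat f_{l,l+t}\le c_tm_lm_{l+t}$ for $t\le k$. For $i\in\Omega_l$ and $j\in\Omega_{l+t}$ define

$$f_{ij}=B^2\frac{\rho_i\rho_j}{m_lm_{l+t}}\hat f_{l,l+t}\le B^2\rho_i\rho_je^{(t-1)\delta}\le B^2\rho_i\rho_je^{u_j-u_i}=p_iq_j.$$

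The flow $f$ is balanced, since the inflow and outflow at $i$ are those of $\hat f$ at $l$ multiplied by $B^2\rho_i/m_l$. Raising its diagonal to $p_iq_i$ makes it the flow of a rule. Hence

$$a^*\ge B^2\eta N\sum_lb_l.$$

Let $R=\max_s|z_s|$ and $\Delta=\sup_l|m_{l+1}-m_l|$. Then $b_l\ge m_l^2-2R\Delta m_l$. By (4.1), $\Delta=o(d^{-1/2})$ and $\sum_lm_l^2=\delta\Gamma+o(d^{-1/2})$. So $\sum_lb_l\ge(1-o(1))\,\delta\Gamma$, and (4.3) gives

$$\liminf_{d\to\infty}\frac{a^*}{a^{IMS}}\ge\frac{\delta\eta N}2.$$

Let $\eta\to0$ and then $k\to\infty$. Since $k\delta\to1$, the right side tends to $e/2$.

*ii)* Let $\alpha$ be the threshold rule, with arrival rates $r_i$, and let $\bar h$ be the potential in (3.9). Put

$$D_i=\sum_jp_iq_j\big[(1+\bar h_i-\bar h_j)_+-\alpha_{ij}(1+\bar h_i-\bar h_j)\big].$$

Every term is nonnegative. By (3.5), (3.9) and part i),

$$\sum_i\nu_i\frac{D_i}{r_i^{IMS}}=\frac{\Phi(\bar h)-a^*}{a^{IMS}}\to0. \tag{4.4}$$

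Fix $C>0$ and let $V_C=\{i:|u_i-EU|\le C\sqrt d\}$. By (4.3), $\nu_i=O(\rho_i)$ uniformly. Chebyshev's inequality then gives $\nu(V_C^c)=O(C^{-2})$.

For $t\in(i-1,i)$, the number $F(t)$ lies between $q(u<u_i)$ and $q(u\le u_i)$, and $S(t)$ lies between $p(u>u_i)$ and $p(u\ge u_i)$. On $V_{2C}$, $\gamma(u_i)$ is of exact order $d^{-1/2}$. So (4.2) gives $\bar h_i=u_i+o(1)$ uniformly on $V_{2C}$.

Fix $0<\varepsilon<1/4$. For large $d$, all $i\in V_C$ and all $j$, it follows that

$$u_j\le u_i+1-2\varepsilon\ \Rightarrow\ \bar h_j\le\bar h_i+1-\varepsilon,\qquad u_j\ge u_i+1+2\varepsilon\ \Rightarrow\ \bar h_j\ge\bar h_i+1+\varepsilon.$$

For $j\notin V_{2C}$ we have used that $\bar h$ is increasing and that, by (4.1), $V_{2C}$ contains a state $j'$ with $u_{j'}\ge u_i+2$.

The bracket in $D_i$ is at least $\varepsilon(1-\alpha_{ij})$ in the first case, and at least $\varepsilon\alpha_{ij}$ in the second. Therefore

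$$p_i\,q(u\le u_i+1-2\varepsilon)-\frac{D_i}\varepsilon\le r_i\le p_i\,q(u<u_i+1+2\varepsilon)+\frac{D_i}\varepsilon.$$

By (4.2) and (4.3), uniformly on $V_C$,

$$\frac{e^{1-2\varepsilon}}2-o(1)-\frac{D_i}{\varepsilon r_i^{IMS}}\le\frac{r_i}{r_i^{IMS}}\le\frac{e^{1+2\varepsilon}}2+o(1)+\frac{D_i}{\varepsilon r_i^{IMS}}.$$

The terms containing $D_i$ tend to zero in $\nu$-probability by (4.4). Since $\varepsilon$ and $C$ are arbitrary, $r_i/r_i^{IMS}\to e/2$ in $\nu$-probability. By (3.1), this ratio equals $E^{IMS}[\tau(i)]/E^*[\tau(i)]$. □

## 5 General bounds for samplers with memory

We return to arbitrary $p$ and $q$. One might hope to exceed $a^*$ by letting the decision depend on the time, on the past, or on auxiliary variables. This is not possible.

**Theorem 5.1** *Let $(X_m)$ be any process on $\Omega$ with the following properties. At each step a proposal $Y_m\sim q$ is drawn independently of $X_m$. On some event $\mathcal A_m$ it is accepted and $X_{m+1}=Y_m$, and otherwise $X_{m+1}=X_m$. If $\frac1N\sum_{m\le N}P(X_m=i)\to p_i$ for all $i$, then*

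$$\limsup_{N\to\infty}\frac1N\sum_{m\le N}P(\mathcal A_m)\le a^*<\frac e2\,a^{IMS}.$$

*Proof:* Let $h$ minimize $\Phi$. Whether or not the proposal is accepted,

$$1_{\mathcal A_m}+h_{X_m}-h_{X_{m+1}}\le(1+h_{X_m}-h_{Y_m})_+ .$$

Take expectations and average over $m\le N$. On the left, the terms in $h$ telescope and contribute $O(1/N)$. The right side tends to $\Phi(h)=a^*$. □

Independence of the proposal is essential. Let $p$ be uniform on a cycle of length at least three, and propose the two neighbours with probabilities $1-\varepsilon$ and $\varepsilon<1/2$. The Metropolis-Hastings acceptance rate is $2\varepsilon$, although accepting everything also preserves $p$.

For rules that are not maximal, the bound on f.h.ts holds for the worst starting state.

**Proposition 5.2** *For any rule with irreducible kernel, let $H_i$ be the largest mean number of transitions needed to reach $i$ from another state. Then*

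$$\sum_i\frac1{H_i}\le a^*<\frac e2\sum_i\frac1{E^{IMS}[\tau(i)]}.$$

*Proof:* Coordinate $i$ of (2.3) reads $1=p_i+\sum_{j\ne i}f_{ij}t_j$. State $i$ must be proposed before it is reached, so $H_i\ge1/q_i$, and hence $p_i\le f_{ii}H_i$. Thus $1\le r_iH_i$. Sum over $i$ and use Theorem 3.4. □

*Remark:* For the start from $q$, maximality cannot be omitted in Theorem 3.4 iii). Consider the rule that uses the Metropolis probabilities for moves to and from one state $i$, and rejects all other moves. It has

$$E[\tau(i)]=\sum_j\max\Big\{\frac{p_j}{p_i},\frac{q_j}{q_i}\Big\}\le\frac1{p_i}+\frac1{q_i}.$$

Take $p=(1-\varepsilon-\varepsilon^2,\varepsilon,\varepsilon^2)$, let $q$ be its reversal, and let $i=2$. Then $1/E[\tau(2)]\ge\varepsilon/2$, while $a^{IMS}=3\varepsilon^2+2\varepsilon^3$.

## 6 Conclusion

The formula of Maciuca and Zhu rests on the absence of cycles among rejected moves, and so it holds for all maximal acceptance rules. Within this class the IMS is dominated, state by state, by a threshold rule. The average gain is always below $e/2$, and it approaches $e/2$ for generic high-dimensional products.

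The threshold rule has a cost that the Metropolis rule avoids: its potential depends on the whole distribution of the ratio $w$. We have not studied the effect of estimating that distribution, and we make no claim that the asymptotic variance of each individual estimator decreases. It would be interesting to find the sharp constant that replaces $e/2$ when several independent proposals are available at each step.
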